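\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\op}{\mathrm{op}}
\newcommand{\Muon}{\mathrm{Muon}}
\newcommand{\deff}{d_{\mathrm{eff}}^{(\alpha)}(X)}
\DeclareMathOperator{\diag}{diag}

\title{One Budget Inequality: A Short Proof of\\ Intrinsic-Width Recovery for BMuon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budget Muon (BMuon) is steepest descent for a norm in which hidden channels
share a finite budget. Assalouh et al.\ computed the representation cost of
this norm in linear two-factor models. They also showed that a scarce budget
forces every minimizer to have the smallest possible hidden width. We derive
both statements from a single inequality, whose proof needs one QR
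factorization and the scalar inequalities of Cauchy--Schwarz and Jensen. The
argument uses no structure theorem for the unit ball, no singular-value
inequality for products, and no optimization over allocations. It covers the
original range of exponents $0<\alpha\le\frac12$ and applies unchanged to all
$0<\alpha\le1$. The same inequality shows that factorizations of nearly
minimal cost carry little weight on redundant channels.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A hidden channel whose incoming and outgoing weights vanish can be deleted at
no loss. It is therefore useful to know which parameter norms are minimized
by networks with many such channels. The spectral norm that underlies Muon
\citep{jordan2024,bernstein2024} gives no such guarantee, because it is
invariant under rotations of the hidden layer. \citet{assalouh2026} break
this invariance with a norm $\Omega_{\alpha,K}$, in which the channels share a
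budget $K$ and are rescaled by the $\alpha$-th powers of their shares. Their
main theoretical result (their Theorem~2) determines the representation cost
of this norm, in the sense of \citet{dai2021}, for $0<\alpha\le\frac12$. It
also shows that, for small $K$, every minimizer has hidden width equal to the
rank of the predictor.

Their proof, the only one we know of, has three stages. It first shows that
the union of the fixed-allocation balls is convex, through the joint
convexity and lower semicontinuity of an extended-valued function. This
expresses $\Omega_{\alpha,K}$ as a minimum over allocations (their
Appendix~B.4). It then solves the factorization problem for each fixed
allocation, using a singular-value inequality for products and a sorting of
the allocation. Finally, it solves the resulting min--max problem over
allocations and examines the case of equality (their Appendix~C.1). Can the
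theorem be read off directly from the definition of the norm?

We show that it can. The unit ball is a convex hull, so a convex function is
bounded on the ball as soon as it is bounded on the generating points. From a
given factorization we build one such function. Its value at that
factorization is at least a sum of powers of the singular values of the
predictor, plus a nonnegative charge for each channel. The first part gives
the cost. At a minimizer under a scarce budget the charges must vanish, and
this gives the width.

The ingredients are classical. Bounding a norm through the generators of its
ball is the standard way to handle atomic norms \citep{chandrasekaran2012}.
Our QR step is an elementary case of the simultaneous triangularization of
factors in the periodic Schur decomposition \citep{bojanczyk1992}.
Controlling diagonal entries by doubly substochastic weights goes back to
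\citet{schur1923}; see also the proof of von Neumann's trace inequality by
\citet{mirsky1975}. Sums of powers of singular values are known to be minimal
factorization costs for Schatten penalties \citep{shang2016,xu2017} and for
columnwise penalties \citep{fan2019,giampouras2020}. In particular, the cost
formula at $\alpha=K=1$ can be deduced from \citet{giampouras2020}. None of
these results is invoked below. The explicit factorizations that attain the
two costs are those of \citet{assalouh2026}, and we verify them for
completeness. Our contribution is the lower bound and its equality case.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a budget inequality (Proposition~\ref{prop:budget}) that
replaces all three stages of the earlier argument.
\item We deduce the full theorem of \citet{assalouh2026}, and at no extra
cost extend it to every exponent for which they define the norm
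(Theorem~\ref{thm:main}).
\item We obtain a stable version of width-minimality
(Corollary~\ref{cor:stable}).
\end{itemize}

\section{Budget Muon: Setup and Geometry}
\label{sec:setup}

We recall the definitions of \citet{assalouh2026} in block-diagonal notation.

\paragraph{Blocks and channels.}
There are $L$ blocks, with weights $W_1^\ell\in\mathbb R^{m_\ell\times d_\ell}$
and $W_2^\ell\in\mathbb R^{p_\ell\times m_\ell}$. We store them as
$W=(W_1,W_2)$, where $W_k:=\diag(W_k^1,\dots,W_k^L)$, and number the
$N:=\sum_\ell m_\ell$ hidden channels consecutively. The \emph{magnitude} of
channel $j$ is
\[
w_j(W):=\max\bigl\{\|W_{1,j:}\|_2,\ \|W_{2,:,j}\|_2\bigr\},
\]
where $W_{1,j:}$ is row $j$ of $W_1$ and $W_{2,:,j}$ is column $j$ of $W_2$.
The channel is \emph{active} if $w_j(W)>0$, and $a_\ell(W)$ counts the active
channels of block $\ell$.

\paragraph{The two norms.}
The operator norm of a block-diagonal matrix is the largest operator norm of
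its blocks, so Muon's norm is
$\|W\|_{\Muon}:=\max\{\|W_1\|_\op,\|W_2\|_\op\}$. For $0<\alpha\le1$ and
$0<K\le N$, let $\mathcal K_K:=\{\mu\in[0,1]^N:\sum_j\mu_j=K\}$ be the set of
allocations, and put $D_\mu:=\diag(\mu)$. An \emph{atom} is a pair
\[
\Delta=(D_\mu^\alpha P_1,\ P_2D_\mu^\alpha),
\qquad \mu\in\mathcal K_K,\quad \|P_1\|_\op\le1,\quad \|P_2\|_\op\le1,
\]
with $P_1,P_2$ block diagonal of the same shapes as $W_1,W_2$. With
$\mathcal B_{\alpha,K}$ the convex hull of the atoms, the BMuon norm is
\[
\Omega_{\alpha,K}(W):=\inf\{t>0: W\in t\,\mathcal B_{\alpha,K}\}.
\]
The uniform allocation shows that this is finite. Every atom has Muon norm at
most one, and hence so does every point of $\mathcal B_{\alpha,K}$. Thus
\begin{equation}
\label{eq:compare}
\|W\|_{\Muon}\le\Omega_{\alpha,K}(W).
\end{equation}

\section{Representation Cost and the Budget Inequality}
\label{sec:results}

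Fix nonzero matrices $X_\ell\in\mathbb R^{p_\ell\times d_\ell}$ of ranks
$r_\ell\le m_\ell$. The matrix $X:=\diag(X_1,\dots,X_L)$ has rank
$r:=\sum_\ell r_\ell$. Its positive singular values $\sigma_1,\dots,\sigma_r$
are those of the blocks taken together. Set
\[
\sigma_\star:=\max_i\sigma_i,
\qquad
\deff:=\sum_{i=1}^r(\sigma_i/\sigma_\star)^{1/(2\alpha)}.
\]
Call $W$ \emph{exact} if $W_2W_1=X$, that is, if $W_2^\ell W_1^\ell=X_\ell$ in
every block. The representation costs $\mathcal R_{\Muon}(X)$ and
$\mathcal R_{\alpha,K}(X)$ are the infima of $\|W\|_{\Muon}^2$ and
$\Omega_{\alpha,K}(W)^2$ over exact $W$.

\begin{theorem}[Cost and width; \citealp{assalouh2026}, for $\alpha\le\frac12$]
\label{thm:main}
For $0<\alpha\le1$ and $0<K\le N$, the following hold.
\begin{enumerate}
\item[(i)] $\mathcal R_{\Muon}(X)=\sigma_\star$, and this value is attained by
an exact $W$ with $a_\ell(W)=m_\ell$ for all $\ell$.
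\item[(ii)] $\mathcal R_{\alpha,K}(X)
=\sigma_\star\max\bigl\{1,(\deff/K)^{2\alpha}\bigr\}$, and this value is
attained.
\item[(iii)] If $K\le\deff$, then every exact $W$ that attains
$\mathcal R_{\alpha,K}(X)$ has $a_\ell(W)=r_\ell$ for all $\ell$.
\end{enumerate}
\end{theorem}

The theorem rests on the following estimate.

\begin{proposition}[Budget inequality]
\label{prop:budget}
Let $0<\alpha\le1$ and $0<K\le N$. For every exact $W$ there are
$c_1,\dots,c_N\in[0,1]$ with $\sum_jc_j^2=r$ such that
\begin{equation}
\label{eq:budget}
\sum_{i=1}^r\sigma_i^{1/(2\alpha)}
+\sum_{j=1}^N(1-c_j)\,w_j(W)^{1/\alpha}
\;\le\; K\,\Omega_{\alpha,K}(W)^{1/\alpha}.
\end{equation}
\end{proposition}

Appendix~\ref{app:budget} proves the proposition, and
Appendix~\ref{app:main} deduces the theorem.

\paragraph{Interpretation.}
The first sum in Eq.~(\ref{eq:budget}) depends only on $X$, and every
factorization must pay it. The second sum charges each active channel unless
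$c_j=1$. Since $\sum_jc_j^2=r$, at most $r$ channels are exempt. Under a
scarce budget a minimizer spends everything on the first sum, so only exempt
channels can be active. Retaining the second sum gives a quantitative
statement.

\begin{corollary}[Near-minimizers]
\label{cor:stable}
Let $0<\alpha\le1$, $0<K\le\deff$ and $\varepsilon\ge0$. Suppose that $W$ is
exact and $\Omega_{\alpha,K}(W)^2\le(1+\varepsilon)\mathcal R_{\alpha,K}(X)$.
If $w_{(1)}\ge\dots\ge w_{(N)}$ are its channel magnitudes, then
\[
\sum_{j>r}w_{(j)}^{1/\alpha}
\le2\bigl((1+\varepsilon)^{1/(2\alpha)}-1\bigr)
\sum_{i=1}^r\sigma_i^{1/(2\alpha)}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:stable}. Deleting channel $j$ changes the
predictor by a matrix of nuclear norm at most $w_j(W)^2$. So at
$\alpha=\frac12$, keeping only the $r$ largest channels changes $X$ by at most
$2\varepsilon\|X\|_*$ in nuclear norm.

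\paragraph{Exponents above one half.}
The convexity statement on which the earlier proof rests is false for
$\alpha>\frac12$. Take $L=K=d_1=p_1=1$ and $m_1=2$. Then $(e_1,0)$ and
$(e_2,0)$ are atoms. Their midpoint is an atom only if
$\frac14(\mu_1^{-2\alpha}+\mu_2^{-2\alpha})\le1$ for some positive
$\mu_1,\mu_2$ with sum one. But the left side is at least $2^{2\alpha-1}>1$.
Our proof uses only the convexity of $t\mapsto t^{1/\alpha}$, and so does not
distinguish the two ranges.

\section{Conclusion}

The representation cost of BMuon and the minimal width of its minimizers are
the two terms of one elementary inequality. This gives a short proof of the
theorem of \citet{assalouh2026}, valid for all $0<\alpha\le1$ and stable under
approximate minimization.

As in the original work, these results concern minimizers of the norm in
linear models. They do not say whether BMuon training approaches such
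minimizers. By Corollary~\ref{cor:stable}, a guarantee of approximate
optimality would already be enough to justify magnitude pruning in the linear
setting.

\appendix

\section{Proofs}
\label{app:proofs}

Appendices~\ref{app:budget} and~\ref{app:main} together form the complete
proof of Theorem~\ref{thm:main}. Appendix~\ref{app:stable} is needed only for
the corollary.

\paragraph{Notation.}
We write $\Omega:=\Omega_{\alpha,K}$, $s:=1/\alpha\ge1$, and
$S:=\sum_i\sigma_i^{s/2}=\sigma_\star^{s/2}\,\deff$.

\subsection{The Budget Inequality}
\label{app:budget}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $X=U\Sigma V^\top$ be a compact SVD. Take a thin QR factorization
$W_1V=ZR$, where $Z\in\mathbb R^{N\times r}$ has orthonormal columns and $R$
is upper triangular. Denote the columns of $U,V,Z$ by $u_i,v_i,z_i$. Since
$\Sigma=(U^\top W_2Z)R$, the matrix $R$ is invertible, and
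$U^\top W_2Z=\Sigma R^{-1}$ has diagonal entries $\sigma_i/R_{ii}$. Also
$R=Z^\top W_1V$. Therefore
\begin{equation}
\label{eq:split}
\sigma_i=(u_i^\top W_2z_i)\,(z_i^\top W_1v_i).
\end{equation}

Let $c_j$ be the Euclidean norm of row $j$ of $Z$. Then
$c_j\le\|Z\|_\op=1$ and $\sum_jc_j^2=\|Z\|_F^2=r$. Holding $U,V,Z$ fixed,
define
\[
F(\Delta):=
\frac12\sum_{i=1}^r\Bigl(|z_i^\top\Delta_1v_i|^s+|u_i^\top\Delta_2z_i|^s\Bigr)
+\sum_{j=1}^N(1-c_j)\,w_j(\Delta)^s .
\]
This is a nonnegative combination of $s$-th powers of seminorms, so it is
convex and homogeneous of degree $s$. By Eq.~(\ref{eq:split}) and
$\frac12(|x|^s+|y|^s)\ge|xy|^{s/2}$, the left side of Eq.~(\ref{eq:budget})
is at most $F(W)$. It thus suffices to show that $F\le K$ on atoms. Indeed,
convexity then gives $F\le K$ on $\mathcal B_{\alpha,K}$, so $F(W)\le Kt^s$
whenever $W\in t\,\mathcal B_{\alpha,K}$, and we take the infimum over $t$.

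Let $\Delta=(D_\mu^\alpha P_1,P_2D_\mu^\alpha)$ be an atom, and put
$Y:=P_1V$. Since $\|Y\|_\op\le1$, all rows and columns of $Y$ have norm at
most one. Cauchy--Schwarz gives
\[
\sum_j|Z_{ji}Y_{ji}|\le1\quad\text{for each }i,
\qquad
\sum_i|Z_{ji}Y_{ji}|\le c_j\quad\text{for each }j.
\]
The first bound lets us apply Jensen's inequality to $t\mapsto t^s$, with any
missing weight placed at $t=0$. Using the second bound afterwards,
\[
\sum_i|z_i^\top\Delta_1v_i|^s
\le\sum_i\Bigl(\sum_j|Z_{ji}Y_{ji}|\,\mu_j^\alpha\Bigr)^{s}
\le\sum_{i,j}|Z_{ji}Y_{ji}|\,\mu_j
\le\sum_jc_j\mu_j .
\]
Taking $Y:=P_2^\top U$ instead gives the same bound for
$\sum_i|u_i^\top\Delta_2z_i|^s$. Finally, the rows of $P_1$ and the columns
of $P_2$ have norm at most one, so $w_j(\Delta)^s\le\mu_j$. Altogether,
\[
F(\Delta)\le\sum_jc_j\mu_j+\sum_j(1-c_j)\mu_j=K. \qedhere
\]
\end{proof}

\subsection{Cost and Width}
\label{app:main}

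\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take compact SVDs $X_\ell=U_\ell\Sigma_\ell V_\ell^\top$. Any matrices
$E_\ell\in\mathbb R^{m_\ell\times r_\ell}$ with orthonormal columns give an
exact factorization
\begin{equation}
\label{eq:balanced}
W_1^\ell=E_\ell\Sigma_\ell^{1/2}V_\ell^\top,
\qquad
W_2^\ell=U_\ell\Sigma_\ell^{1/2}E_\ell^\top .
\end{equation}

\smallskip\noindent\emph{(i) Muon.}
Every exact $W$ satisfies $\sigma_\star=\|W_2W_1\|_\op\le\|W\|_{\Muon}^2$,
with equality for Eq.~(\ref{eq:balanced}). Choose the first column of each
$E_\ell$ to be $m_\ell^{-1/2}\mathbf 1$. Then $W_1^\ell V_\ell
=E_\ell\Sigma_\ell^{1/2}$ has no zero row, so every channel is active.

\smallskip\noindent\emph{(ii) BMuon cost.}
The claimed value is $T:=\max\{\sigma_\star,(S/K)^{2\alpha}\}$. For exact $W$,
part~(i) and Eq.~(\ref{eq:compare}) give $\Omega(W)^2\ge\sigma_\star$, while
Eq.~(\ref{eq:budget}) gives $\Omega(W)^2\ge(S/K)^{2\alpha}$.

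To attain $T$, use Eq.~(\ref{eq:balanced}) with $E_\ell$ the first $r_\ell$
columns of the identity. Define $\nu\in[0,1]^N$ blockwise by
$\nu_i^\ell:=((\Sigma_\ell)_{ii}/T)^{s/2}$ for $i\le r_\ell$, and
$\nu_i^\ell:=0$ otherwise. Then
\[
T^{-1/2}W_1^\ell=D_{\nu^\ell}^\alpha\,E_\ell V_\ell^\top,
\qquad
T^{-1/2}W_2^\ell=U_\ell E_\ell^\top\,D_{\nu^\ell}^\alpha .
\]
Since $\sum_j\nu_j=S/T^{s/2}\le K\le N$, the segment from $\nu$ to
$\mathbf 1$ contains some $\mu\in\mathcal K_K$, and $\mu\ge\nu$ entrywise.
Hence $D_\nu^\alpha=D_\mu^\alpha C=CD_\mu^\alpha$ for a diagonal $C$ with
entries in $[0,1]$. Absorbing $C$ into the contractions $E_\ell V_\ell^\top$
and $U_\ell E_\ell^\top$ shows that $T^{-1/2}W$ is an atom. Thus
$\Omega(W)^2\le T$.

\smallskip\noindent\emph{(iii) Width.}
If $K\le\deff$, then $T=(S/K)^{2\alpha}$, so a minimizer $W$ has
$K\,\Omega(W)^s=S$. The second sum in Eq.~(\ref{eq:budget}) therefore
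vanishes, and $c_j=1$ for every active channel $j$. Hence
\[
\sum_\ell a_\ell(W)\le\sum_jc_j^2=\sum_\ell r_\ell .
\]
On the other hand, $X_\ell$ is a sum of $a_\ell(W)$ matrices of rank at most
one, so $a_\ell(W)\ge r_\ell$. Equality must hold in every block.
\end{proof}

\subsection{Near-Minimizers}
\label{app:stable}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
By Theorem~\ref{thm:main}(ii), $K\,\Omega(W)^s\le(1+\varepsilon)^{s/2}S$. The
numbers $1-c_j^2$ lie in $[0,1]$ and add up to $N-r$. Among all such weights,
a weighted sum of the $w_j(W)^s$ is least when the $N-r$ smallest terms
receive weight one. Using $1-c_j^2\le2(1-c_j)$ and Eq.~(\ref{eq:budget}),
\[
\sum_{j>r}w_{(j)}^s
\le\sum_j(1-c_j^2)\,w_j(W)^s
\le2\bigl(K\,\Omega(W)^s-S\bigr)
\le2\bigl((1+\varepsilon)^{s/2}-1\bigr)S. \qedhere
\]
\end{proof}

\end{document}
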